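# Rank-One Generalized Affine Functions and Weakly Closed Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study functions of a matrix variable which are monotone on every line of rank-one direction. We prove that a lower semicontinuous function of this kind on the space of all $m\times n$ matrices is a nondecreasing function of one affine combination of minors. The proof classifies, without any regularity assumption, the lamination convex subsets of this space whose complements are lamination convex. We then consider equations whose solution sets are weak* closed, given by a continuous real function $F$ which changes sign near each of its zeros. An equation $F(Du)=0$ has this property if, and only if, it is equivalent to an affine relation between the minors of $Du$. An equation $F(D^2u)=0$ in one unknown which has this property is degenerate elliptic or of Monge–Ampère type near each point of a dense open subset of $\{F=0\}$. In two variables, when $\{F>0\}$ and $\{F<0\}$ are connected, this alternative holds globally and is also sufficient.

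**Key words:** colinfine function, compensated compactness, lamination convex set, Monge–Ampère equation, null Lagrangian, quasiaffine function, supremal functional.

**Mathematics Subject Classification:** 26B25, 49J45, 35J60, 52A30

## 1 Introduction

A function is generalized affine when it retains the ordinal properties of an affine function, the basic one being monotonicity on lines. The structure of such functions has been examined in [6], [11], [12], [13]. Linh and Penot [12] show, for an arbitrary generalized differential, that the colinfine functions have flat level sets. They also show that, on a whole finite dimensional space, the lower semicontinuous ones are increasing functions of a linear form. These results need no smoothness, because disjoint convex sets can be separated by a hyperplane.

When the variable is the Jacobian or the Hessian matrix of an unknown function, the relevant lines are those of rank-one direction, and separation by hyperplanes is no longer available. The functions which are *affine* on these lines are the affine combinations of minors, or null Lagrangians. They are the weakly continuous quantities of nonlinear elasticity and compensated compactness ([1], [2], [8], [19]). However, an equation $F(Du)=0$ does not determine $F$, and the minimizers of a functional $\operatorname{ess\,sup}f(Du)$ (see [3], [16], [17]) are unchanged by a continuous increasing transformation of $f$. For such problems one needs the ordinal counterpart of the theorem on null Lagrangians.

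We establish this counterpart here. On $\mathbb R^{m\times n}$, a lower semicontinuous function which is monotone on rank-one lines has the form $g\circ P$, with $g$ nondecreasing and $P$ a null Lagrangian (Theorem 3.3). The rigidity already holds for a single level set (Theorem 3.2), and it has a local form (Theorem 3.1). On symmetric matrices a second behavior appears, namely degenerate ellipticity. The two behaviors together account for a dense open part of the boundary of each sublevel set (Theorem 3.4).

Section 4 concerns equations given by a continuous real function which changes sign near each of its zeros. Two classical tools allow one to pass to weak limits in such equations: the weak continuity of minors and the stability of viscosity solutions. For $F(Du)=0$, we show that the first tool covers all weakly closed equations. For $F(D^2u)=0$ in two variables, with $\{F>0\}$ and $\{F<0\}$ connected, the two tools cover all of them. For the other second order equations in one unknown we obtain a necessary condition only.

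The closest earlier results we know of are of three kinds. For smooth equations, Boillat [4] characterized Monge–Ampère equations by a differential condition, complete exceptionality (see also [9]). In incidence geometry, Shult [18] described the geometric hyperplanes of Grassmannians; these must meet every line, which is not required here. Finally, sets which are monotone on horizontal lines were classified by Cheeger and Kleiner [5] in the Heisenberg group and by Morbidelli and Rigot [14] in some other Carnot groups. From these last two papers we take a general plan: find lines in the boundary, describe the boundary locally, then propagate the description. Our local step is different. It rests on a colinfine relation whose factor splits as a product.

## 2 Notation and definitions

In what follows $V$ is either $\mathbb M:=\mathbb R^{m\times n}$ or the space $\mathbb S$ of symmetric $n\times n$ matrices, with $n\ge2$ in the second case. It carries its usual scalar product, $N:=\dim V$, and $C$ is a nonempty open convex subset of $V$. We order $\mathbb S$ by the positive semidefinite cone and write $\mathbb P:=\,]0,+\infty[$.

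Let $\Lambda$ be the set of matrices of rank one in $V$. They have the form $a\otimes b$ in $\mathbb M$ and $\pm a\otimes a$ in $\mathbb S$. These parametrizations show that a homogeneous polynomial which vanishes on a nonempty open subset of $\Lambda$ vanishes on $\Lambda$. In particular, every such subset spans $V$. A *$\Lambda$-line* is a line with direction in $\Lambda$. A set is *$\Lambda$-convex*, or lamination convex, if its intersection with each $\Lambda$-line is convex.

To $\nu\in V$ we attach the quadratic form $(a,b)\mapsto\langle\nu,a\otimes b\rangle$ if $V=\mathbb M$, and $a\mapsto\langle\nu,a\otimes a\rangle$ if $V=\mathbb S$. We call $\nu$ *indefinite* if this form takes both signs; the form then has no local extremum. Every nonzero element of $\mathbb M$ is indefinite in this sense.

A *null Lagrangian* is a polynomial $P$ on $V$ which is affine on every $\Lambda$-line. In the coordinates given by a basis contained in $\Lambda$, it is affine in each variable, hence harmonic. So a nonconstant null Lagrangian has no local extremum. It also maps some $\Lambda$-line onto $\mathbb R$.

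**Remark 2.1** The null Lagrangians are the affine combinations of minors. For $\mathbb M$, see [1], [8]. For $\mathbb S$ this is also known, and here is a short argument. Let $T$ be the symmetric $k$-linear form of a homogeneous component of $P$ of degree $k\geq2$. Then $T(a\otimes a,a\otimes a,\dots)=0$, and differentiation gives $T(a\otimes a,a\otimes b+b\otimes a,\dots)=0$. Thus $T(a_1\otimes a_1,\dots,a_k\otimes a_k)$ is unchanged when $a_i$ is replaced by $a_i+ta_j$, $j\ne i$. By the first fundamental theorem for $SL_k$ ([20]), it is a quadratic form in the $k\times k$ minors $p_I$ of $(a_1,\dots,a_k)$. Since the $(I,J)$ minor of $\sum t_ia_i\otimes a_i$ is $t_1\cdots t_k\,p_Ip_J$, the assertion follows.

We record two standard algebraic facts.

**Lemma 2.1** (a) *Let $p,q$ be quadratic forms, $p$ taking both signs. If $q$ vanishes at the noncritical zeros of $p$, then $q=\kappa p$ for some $\kappa\in\mathbb R$. This is the case, with $\kappa\ge0$, when $pq\ge0$.*

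(b) *Let $P(x,y)=R(y)x-T(y)$ be an irreducible polynomial on $\mathbb R\times\mathbb R^{N-1}$. Let $O$ be a nonempty open set on which $R$ has no zero. If a polynomial $Q$ vanishes at $(T(y)/R(y),y)$ for all $y\in O$, then $P$ divides $Q$.*

**Proof.** (a) If $p(u)>0>p(v)$, the polynomial $t\mapsto p(u+tv)$ has two simple real roots. Hence $t\mapsto q(u+tv)$ is a multiple of it, and $q(u)/p(u)=q(v)/p(v)$. So $q/p$ is constant on $\{p\ne0\}$. If $pq\geq0$, then $q$ vanishes wherever $p$ changes sign.

(b) Division in $x$ gives $R^kQ=PQ_1+Q_0(y)$ for some $k$. Since $Q_0$ vanishes on $O$, it is zero. As $P$ is irreducible and does not divide $R$, it divides $Q$. $\square$

Part (b) of the next definition restricts [12, Definition 2.3] to rank-one directions.

**Definition 2.1** (a) A function $f:C\to\mathbb R$ is *$\Lambda$-quasiaffine* if it is monotone on the intersection of $C$ with each $\Lambda$-line.

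(b) Given $\partial f:C\rightrightarrows V$ with nonempty values, $f$ is *$(\partial f,\Lambda)$-colinfine* if, whenever $A,B\in C$, $B-A\in\Lambda$ and $A^*\in\partial f(A)$, there is $\lambda\in\mathbb P$ such that
$$f(B)-f(A)=\lambda\langle A^*,B-A\rangle .$$

A $(\partial f,\Lambda)$-colinfine function is constant or strictly monotone on each $\Lambda$-line. Indeed, if it is not constant there, the value at the middle one of three distinct points lies strictly between the other two values.

**Example 2.1** Let $P,Q$ be null Lagrangians with $Q>0$ on $C$. Then $f:=P/Q$ is $(\partial f,\Lambda)$-colinfine for $\partial f:=\{\nabla f\}$, with $\lambda=Q(A)/Q(B)$.

**Example 2.2** Call $e:\mathbb S\to\mathbb R$ *elliptic* if it is nondecreasing and $e(A+tI)=e(A)+t$ for all $A$ and $t$. Such a function is Lipschitz and $\Lambda$-quasiaffine. The ordered eigenvalues are examples.

We shall treat one level set at a time, by means of the following notion.

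**Definition 2.2** A *splitting* of $C$ is a pair $(U_+,U_-)$ of nonempty, disjoint, open, $\Lambda$-convex subsets of $C$ such that each point of the *interface* $\Sigma:=C\setminus(U_+\cup U_-)$ is adherent to both. Its *sign* $\sigma$ is the function equal to $\pm1$ on $U_\pm$ and to $0$ on $\Sigma$.

The interface is nonempty, closed in $C$ and nowhere dense.

**Proposition 2.1** *If $E\subset C$ and $C\setminus E$ are nonempty and $\Lambda$-convex, then $(\operatorname{int}E,\operatorname{int}(C\setminus E))$ is a splitting of $C$.*

**Proof.** By translating segments one sees that the interiors are $\Lambda$-convex. By symmetry, it remains to show that $E\subset\operatorname{cl}\operatorname{int}E$. Using a basis contained in $\Lambda$, it is enough to prove this for a subset $E$ of an open box of $\mathbb R^d$ which, like its complement in the box, is convex in the coordinate directions.

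We use induction on $d$. Let $(x',x_d)\in E$ and $\varepsilon>0$. Since the complement is convex in the last direction, $E$ contains $\{x'\}\times J$ for a nondegenerate interval $J$ within distance $\varepsilon$ of $x_d$. This settles the case $d=1$. If $d>1$, then for each $t\in J$ the slice of $E$ at height $t$ contains an open box with rational vertices within distance $\varepsilon$ of $x'$. The same box $D$ occurs for two values $t<t'$, and then $D\times[t,t']\subset E$. $\square$

## 3 Characterizations of rank-one generalized affine functions

Let $(U_+,U_-)$ be a splitting of $C$. For $A\in\Sigma$ we introduce the cone
$$\Lambda_+(A):=\{H\in\Lambda:\ \exists t>0,\ A+tH\in U_+\ \text{ or }\ A-tH\in U_-\}.$$
The condition $H\in\Lambda_+(A)$ defines an open subset of $\Sigma\times\Lambda$. Moreover, for $H\in\Lambda$,
$$H\notin\Lambda_+(A),\ -H\notin\Lambda_+(A)\ \Longrightarrow\ (A+\mathbb RH)\cap C\subset\Sigma. \tag{1}$$

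**Definition 3.1** A point $A\in\Sigma$ is *regular* if $\Lambda_+(A)\neq\emptyset$. When $V=\mathbb M$, every regular point is called *rigid*. When $V=\mathbb S$, the point $A$ is *rigid* if $\Lambda_+(A)$ contains a matrix $a\otimes a$ and a matrix $-b\otimes b$.

The regular points and the rigid points form open subsets of $\Sigma$.

**Lemma 3.1** (a) *The regular points are dense in $\Sigma$.*

(b) *Let $A$ be rigid and $H\in\Lambda_+(A)$. There is an open ball $W\subset C$ centered at $A$ such that*
$$X\in\Sigma\cap W,\quad X+sH\in W\ \Longrightarrow\ \sigma(X+sH)=\operatorname{sign}s. \tag{2}$$
*In particular, $-H\notin\Lambda_+(A)$.*

**Proof.** (a) A point of $\Sigma$ can be joined to a point outside $\Sigma$ by an arbitrarily short polygonal path with edges in $\Lambda$. The vertex preceding the first vertex outside $\Sigma$ is regular.

(b) Suppose that $A+tH\in U_+$ with $t>0$; the other case is symmetric. Take an open ball $W_0\subset C$ around $A$ and a neighborhood $\mathcal D$ of $H$ in $\Lambda$ such that $W_0+t\mathcal D\subset U_+\setminus W_0$. Let $K\in\mathcal D$, $s>0$ and $X,X+sK\in W_0$. Then $s<t$, so $X\in U_+$ implies $X+sK\in U_+$. By approximation the same holds for $\operatorname{cl}U_+$. Thus $\sigma$ is nondecreasing in $W_0$ along the directions of $\mathcal D$.

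When $V=\mathbb S$, we apply this also to an element of $\Lambda_+(A)$ whose sign is opposite to that of $H$. We add the resulting neighborhood to $\mathcal D$ and shrink $W_0$.

We claim that $H$ is interior to the convex cone generated by $\mathcal D$. Otherwise some $\nu\ne0$ is nonnegative on $\mathcal D$ and vanishes at $H$. This $\nu$ is indefinite: for $V=\mathbb S$, its quadratic form is nonnegative on one nonempty open set and nonpositive on another. But the form has a local extremum at a vector representing $H$, a contradiction.

Hence all elements of some open neighborhood $\mathcal K$ of $H$ in $V$ are combinations, with bounded nonnegative coefficients, of a fixed finite subset of $\mathcal D$. It follows that, in a smaller ball $W$, $\sigma$ is nondecreasing along all directions of $\mathcal K$. Now let $X$ and $s>0$ be as in (2). For $X'\in U_+$ close to $X$ we have $X+sH=X'+sK$ with $K\in\mathcal K$, so $X+sH\in U_+$. The case $s<0$ is similar. $\square$

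The next lemma is the decisive step. Its last part is a simple instance of the principle that separately rational functions are rational (cf. [15]).

**Lemma 3.2** *Suppose that $V=\mathbb S$ or that $m,n\ge2$. Let $A$ be rigid and $H_0\in\Lambda_+(A)$. Then $H_0$ belongs to a basis $H_0,\dots,H_{N-1}$ contained in $\Lambda_+(A)$ such that, for $(x,y)$ near $0$,*
$$\sigma\Big(A+xH_0+\sum_{i\ge1}y_iH_i\Big)=\operatorname{sign}(x-\varphi(y)), \tag{3}$$
*where $\varphi$ is continuous and $R\varphi=T$ for some coprime polynomials $R\neq0$ and $T$.*

**Proof.** If $V=\mathbb M$ and $H_0=a\otimes b$, we choose the other $H_i$ among the elements $a'\otimes b'$ of $\Lambda_+(A)$ with $a'\notin\mathbb Ra$ and $b'\notin\mathbb Rb$. If $V=\mathbb S$ and $H_0=\pm a\otimes a$, we choose them among the elements $\mp b\otimes b$ of $\Lambda_+(A)$ with $b\notin\mathbb Ra$. In both cases these elements form a nonempty open subset of $\Lambda$, so a basis can be obtained.

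Let $W$ be given by Lemma 3.1 for $H_0$. For small $\delta>0$ we have $A\pm\delta H_0\in U_\pm\cap W$. So, for small $y$, the segment $|x|\le\delta$ meets $\Sigma$. By (2) it does so at a single point $x=\varphi(y)$, and (3) holds. Since $\varphi$ is bounded and has a closed graph, it is continuous.

Fix $i\geq1$. For $\tau\ne0$ define $h(\tau)\in\Lambda$, according to the case, by
$$h(\tau):=\tau^{-1}(a+\tau a')\otimes(b-\tau b')\qquad\text{or}\qquad h(\tau):=\pm\tau^{-1}(a+\tau b)\otimes(a+\tau b).$$
In both cases there is a matrix $J$, independent of $\tau$, such that
$$h(\tau)=\tau^{-1}H_0-\tau H_i+J .$$
For a small $\varepsilon>0$, the four matrices $h(\varepsilon)$, $-h(1/\varepsilon)$, $-h(-\varepsilon)$, $h(-1/\varepsilon)$ belong to $\Lambda_+(A)$. Hence they belong to $\Lambda_+(X)$ for all $X\in\Sigma$ near $A$. Such an $X$ is rigid, so the open sets $\Lambda_+(X)$ and $-\Lambda_+(X)$ are disjoint. By connectedness and (1), there exist
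$$\tau\in[\varepsilon,1/\varepsilon],\qquad\tau'\in[-1/\varepsilon,-\varepsilon]$$
such that the lines through $X$ with directions $h(\tau)$ and $h(\tau')$ lie in $\Sigma$ as long as they stay in $C$.

Restrict $y$ to a small box and freeze all its coordinates except $y_i$. Write $\psi(v)$ for the value of $\varphi$ at $y_i=v$, and $X(v)$ for the corresponding point of $\Sigma$. Choose numbers $\tau(v)$, $\tau'(v)$ as above. Given $v,w$, put
$$z:=\frac{v-w}{\tau(v)-\tau'(w)},\qquad\text{so that}\quad|z|\le\frac{|v-w|}{2\varepsilon}.$$
If the box is small enough, the points $X(v)+zh(\tau(v))$ and $X(w)+zh(\tau'(w))$ belong to $\Sigma\cap W$. By the choice of $z$, their difference is
$$\Big(\psi(v)-\psi(w)+\frac z{\tau(v)}-\frac z{\tau'(w)}\Big)H_0 .$$
By (2) it vanishes. We obtain a colinfine relation whose factor is a product:
$$\psi(v)-\psi(w)=\frac{v-w}{\tau(v)\,\tau'(w)}. \tag{4}$$

In particular $\psi$ is injective. Let $w_1,w_2,w_3$ be distinct and $\psi_k:=\psi(w_k)$. Substitution of (4) shows that $\psi$ preserves cross-ratios:
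$$(\psi(v)-\psi_1)(\psi_3-\psi_2)(v-w_2)(w_3-w_1)=(\psi(v)-\psi_2)(\psi_3-\psi_1)(v-w_1)(w_3-w_2). \tag{5}$$
This is a linear equation for $\psi(v)$. Its coefficients are polynomials in $v,\psi_1,\psi_2,\psi_3$, and its leading coefficient is nonzero at $v=w_1$.

On a small box this holds for every $i$. We now use induction on the number of unfrozen variables. If the three functions obtained by giving the last of them the values $w_1,w_2,w_3$ are rational outside a proper algebraic set, then (5) shows that the same is true when this variable is free. Thus $\varphi=T/R$ outside a proper algebraic set, with $R,T$ coprime. By continuity, $R\varphi=T$ on the box. $\square$

We can now prove the local structure theorem.

**Theorem 3.1** *Let $A$ be a rigid point of a splitting of $C$. There is an irreducible null Lagrangian $P$ such that $\nabla P(A)$ is indefinite and $\sigma=\operatorname{sign}P$ near $A$.*

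**Proof.** If $V=\mathbb M$ and $\min(m,n)=1$, the sets $U_\pm$ are convex, and an affine function separating them has the required properties. In the other cases, fix $H_0\in\Lambda_+(A)$ and set $P:=R(y)x-T(y)$ in the coordinates of Lemma 3.2. This polynomial is irreducible, vanishes on $\Sigma$ near $A$, and is affine in the direction $H_0$.

Any other $H\in\Lambda_+(A)$ yields in the same way an irreducible polynomial which vanishes on $\Sigma$ near $A$ and is affine in the direction $H$. By Lemma 2.1(b), it is a constant multiple of $P$. Therefore $D^2P(X)(H,H)=0$ for all $X\in V$ and all $H$ in the open subset $\Lambda_+(A)$ of $\Lambda$, hence for all $H\in\Lambda$. So $P$ is a null Lagrangian.

Let us show that, near $A$, $P$ has no zero outside $\Sigma$. Let $W\subset C$ be an open ball around $A$ such that $P=0$ on $\Sigma\cap W$. By (2), $A\pm\delta H_i\in U_\pm\cap W$ for all $i$ and some $\delta>0$. So for $X$ in an open neighborhood $W'\subset W$ of $A$, each line $X+\mathbb RH_i$ meets $\Sigma\cap W$. If $X\in W'\setminus\Sigma$ and $P(X)=0$, then $P$ has two zeros on each of these lines and vanishes on them. Repeating this argument inside $W'\setminus\Sigma$, we find that $P$ vanishes on a box around $X$, which is impossible.

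By (2), it follows that $R(0)=\langle\nabla P(A),H_0\rangle\neq0$. Changing the signs of $R$ and $T$ if necessary, we assume $R(0)>0$. Then $P=R(y)(x-\varphi(y))$ has sign $\sigma$ near $A$. Finally $\langle\nabla P(A),H\rangle>0$ for all $H\in\Lambda_+(A)$, so $\nabla P(A)$ is indefinite. $\square$

The following consequence replaces the flatness of level sets in [12, Theorem 3.1(a),(b)].

**Corollary 3.1** *Let $f$ be continuous and $(\partial f,\Lambda)$-colinfine on $C$. Suppose that $\partial f(A)$ contains an indefinite element. Then there is a null Lagrangian $P$ such that $\operatorname{sign}(f-f(A))=\operatorname{sign}P$ near $A$, and $\partial f(X)\subset\mathbb P\nabla P(X)$ for all $X$ near $A$ with $f(X)=f(A)$.*

**Proof.** Let $A^*\in\partial f(A)$ be indefinite and apply Proposition 2.1 to $E:=\{f>f(A)\}$. If $H\in\Lambda$ and $\langle A^*,H\rangle>0$, then $A\pm tH\in U_\pm$ for small $t>0$. So $A$ is a rigid point; let $P$ be given by Theorem 3.1. On lines with such a direction $H$ which pass near $A$, the function $f$ is increasing, and it equals $f(A)$ at the point of $\Sigma$. This gives the first assertion. For $X$ as in the statement and $X^*\in\partial f(X)$, the linear forms $X^*$ and $\nabla P(X)$ then have the same sign on $\Lambda$, and Lemma 2.1(a) applies. $\square$

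We turn to global results. They depend on a continuation property.

**Lemma 3.3** *Consider a splitting of $V$ and a nonconstant null Lagrangian $P$. Let $G$ be the interior of $\{\sigma=\operatorname{sign}P\}$.*

(a) *Let $Z\in G$, $P(Z)=0$ and $Y-Z\in\Lambda$. If $P(Y)\ne0$, or if $\nabla P(Y)$ is indefinite, then $Y\in G$.*

(b) *If $G$ is dense, then $G=V$.*

**Proof.** We first note that an open set $O$ on which $\sigma P\geq0$ is contained in $G$. Indeed, $O\cap\{P>0\}$ is open and misses $U_-$, so it misses $\Sigma$ and lies in $U_+$. Likewise $O\cap\{P<0\}\subset U_-$. The zeros of $P$ in $O$ are adherent to both sets, since $P$ has no local extremum, so they lie in $\Sigma$. Assertion (b) follows, because $\{\sigma P<0\}$ is open and misses $G$.

For (a), take a connected neighborhood $\mathcal H$ of $Z-Y$ in $\Lambda$ and an open neighborhood $O$ of $Y$ with $O+\mathcal H\subset G$. The function
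$$H\mapsto P(Y+H)=P(Y)+\langle\nabla P(Y),H\rangle$$
vanishes at $Z-Y$ and takes both signs on $\mathcal H$. If $P(Y)\ne0$, this is seen by rescaling $H$; otherwise it holds because an indefinite form has no local extremum. After shrinking $O$, each function $P(X+\cdot)$ with $X\in O$ also takes both signs on $\mathcal H$, and so has a zero $H\in\mathcal H$. Then $X+H\in G\cap\Sigma$ and $P(X+sH)=(1-s)P(X)$.

If $\sigma(X)P(X)<0$, we get $\sigma(X+sH)=\sigma(X)\neq0$ for $s$ slightly larger than $1$. By $\Lambda$-convexity, this contradicts $X+H\in\Sigma$. Thus $\sigma P\ge0$ on $O$. $\square$

**Theorem 3.2** *The sign of every splitting of $\mathbb M$ is the sign of a nonconstant null Lagrangian. Consequently, if a set $E\subset\mathbb M$ and its complement are nonempty and $\Lambda$-convex, there is a nonconstant null Lagrangian $P$ such that*
$$\{P>0\}=\operatorname{int}E\subset E\subset\{P\ge0\}.$$

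**Proof.** Lemma 3.1(a) provides a rigid point $A$. Let $P$ be given by Theorem 3.1 and let $G$ be as in Lemma 3.3. Choose $a,b$ with $\langle\nabla P(A),a\otimes b\rangle\neq0$, a basis $(a_i)$ of vectors close to $a$ and a basis $(b_j)$ of vectors close to $b$. Entries, rows and columns will refer to the basis $(a_i\otimes b_j)$. None of the partial derivatives $\partial_{ij}P$ vanishes at $A$.

Call $Z$ *good* if $Z\in G$, $P(Z)=0$ and $\partial_{ij}P(Z)\ne0$ for all $i,j$. Thus $A$ is good. The irreducible polynomial $P$ does not divide $\prod\partial_{ij}P$, since the factors are nonzero and have lower degree. By Lemma 2.1(b), every zero of $P$ in $G$ at which $\nabla P\neq0$ is therefore a limit of good points.

Let $Z$ be good, and let $L\subset\Lambda\cup\{0\}$ be the space of matrices supported by a given row or column. Then $P$ is affine and nonconstant on $Z+L$, so $Z+L\subset G$ by Lemma 3.3(a). Select one entry of this row or column. We may give its other entries arbitrary values and solve $P=0$ for the selected one. The point obtained is a limit of good points.

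Let $X\in\mathbb M$ be arbitrary. Starting from $A$, we perform this operation several times, each time prescribing the entries of $X$ and then passing to a nearby good point:

1. on each of the rows $2,\dots,m$, selecting its first entry;
2. on the first column, selecting the entry $(1,1)$;
3. on the first row, selecting the entry $(1,1)$.

We obtain good points whose entries other than $(1,1)$ are as close as we wish to those of $X$. Changing the entry $(1,1)$ of a good point does not take it out of $G$. So $G$ is dense, and $G=\mathbb M$ by Lemma 3.3(b). The last assertion follows from Proposition 2.1. $\square$

To pass from sets to functions we need a substitute for the fact that disjoint hyperplanes are parallel.

**Lemma 3.4** *Let $P,Q$ be nonconstant null Lagrangians on $\mathbb M$ with $\{P>0\}\subset\{Q>0\}$. Then $Q=\alpha P+\beta$ with $\alpha\in\mathbb P$, $\beta\in\mathbb R$. If the two sets are equal, then $\beta=0$.*

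**Proof.** The slopes of $P$ and $Q$ on a $\Lambda$-line cannot have opposite signs. By Lemma 2.1(a), $\nabla Q=\kappa\nabla P$ on $\{\nabla P\neq0\}$ for a function $\kappa\ge0$, which is necessarily smooth. For $H\in\Lambda$, differentiating $\partial_HQ=\kappa\,\partial_HP$ in the direction $H$ gives $\partial_H\kappa\,\partial_HP=0$. At each point of this set, the $H\in\Lambda$ with $\partial_HP\ne0$ span $\mathbb M$. So $\kappa$ equals a constant $\alpha$ on some ball, and the polynomial $Q-\alpha P$ is constant. We have $\alpha>0$ since $Q$ is nonconstant. The last assertion holds because $P$ is onto. $\square$

Here is our main result on functions. For $m=1$, assertion (a) is the known description of quasiaffine functions ([13]), and (b) corresponds to [12, Theorem 3.1(d), Proposition 3.9].

**Theorem 3.3** *Let $f:\mathbb M\to\mathbb R$ be lower semicontinuous and nonconstant.*

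(a) *$f$ is $\Lambda$-quasiaffine if, and only if, $f=g\circ P$ for a nonconstant null Lagrangian $P$ and a nondecreasing function $g:\mathbb R\to\mathbb R$.*

(b) *Given $\partial f$ with nonempty values, $f$ is $(\partial f,\Lambda)$-colinfine if, and only if, it has this form with $g$ strictly increasing and $\partial f(A)\subset\mathbb P\nabla P(A)$ for all $A\in\mathbb M$.*

**Proof.** In both assertions the conditions are clearly sufficient.

(a) Theorem 3.2 applies to each set $E_t:=\{f>t\}$ which is neither empty nor equal to $\mathbb M$. These sets are nested. By Lemma 3.4, there are a single nonconstant null Lagrangian $P$ and numbers $c_t$ such that $\{P>c_t\}\subset E_t\subset\{P\ge c_t\}$. If $f(A)>f(B)=t$, we get $P(A)\ge c_t\ge P(B)$. In other words,
$$P(A)<P(B)\ \Longrightarrow\ f(A)\le f(B). \tag{6}$$
Suppose now that $P(A)=P(B)$. Then $A$ is a limit of points $A_k$ with $P(A_k)<P(B)$, so $f(A)\le\liminf f(A_k)\le f(B)$. By symmetry $f(A)=f(B)$. Thus $f=g\circ P$, and $g$ is nondecreasing by (6).

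(b) By (a), $f=g\circ P$. On a $\Lambda$-line which $P$ maps onto $\mathbb R$, the function $f$ is nonconstant, hence strictly monotone. So $g$ is strictly increasing. Then each $A^*\in\partial f(A)$ has the same sign as $\nabla P(A)$ on $\Lambda$. If $\nabla P(A)=0$, this gives $A^*=0$; otherwise Lemma 2.1(a) applies. $\square$

Note that (6) was obtained without semicontinuity or measurability. The theorem also extends to other cones of directions.

**Corollary 3.2** *Let $\gamma:\mathbb R^m\times\mathbb R^n\to Y$ be a bilinear map whose image spans $Y$. Let $f:Y\to\mathbb R$ be lower semicontinuous, nonconstant, and monotone on every line with direction in this image. Then $f=g\circ Q$, where $g$ is nondecreasing and $Q$ is a polynomial which is affine on these lines.*

**Proof.** Let $\pi:\mathbb M\to Y$ be the linear surjection with $\pi(a\otimes b)=\gamma(a,b)$. Then $f\circ\pi=g\circ P$, and some set $\{P>c\}=\{f\circ\pi>t\}$ is invariant under translation by any $Z\in\ker\pi$. Lemma 3.4 gives $P(\cdot+Z)-c=\alpha(P-c)$, and the terms of top degree show that $\alpha=1$. So $P=Q\circ\pi$. $\square$

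This covers the cone of exterior products $\xi\wedge\omega$, associated with closed differential forms. It also covers the div–curl cone of pairs of orthogonal vectors, which is the image of $((s,W),\xi)\mapsto(s\xi,W\xi)$ with $W$ skew-symmetric.

We end this section with symmetric matrices, for which Example 2.2 rules out the conclusion of Theorem 3.2. For a null Lagrangian $P$ we set
$$\Gamma(P):=\{X\in\mathbb S:\ P(X)=0,\ \nabla P(X)\text{ is indefinite}\}.$$

**Theorem 3.4** *Consider a splitting of $\mathbb S$.*

(a) *If $A$ is rigid, there is a null Lagrangian $P$ such that $A\in\Gamma(P)$ and $\sigma=\operatorname{sign}P$ on a neighborhood of the whole connected component of $\Gamma(P)$ containing $A$. If $n=2$, then $\sigma=\operatorname{sign}P$ on $\mathbb S$.*

(b) *If $A$ is regular and is not adherent to the set of rigid points, then $\sigma$ or $-\sigma$ is nondecreasing near $A$. The points considered in* (a) *and* (b) *form a dense open subset of $\Sigma$.*

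(c) *If there is no rigid point, there are elliptic functions $e_1,\dots,e_p$, with $1\le p\le n$, such that*
$$\sigma=\pm\operatorname{sign}(e_1\cdots e_p),\qquad e_{j+1}(X+a\otimes a)\le e_j(X)\quad(X\in\mathbb S,\ a\in\mathbb R^n,\ j<p).$$
*If moreover $U_+$ and $U_-$ are connected, one can take $p=1$.*

**Proof.** (a) Take $P$ from Theorem 3.1 and $G$ from Lemma 3.3. Call two points of the smooth hypersurface $\Gamma(P)$ equivalent if they are joined by a polygonal path with vertices in $\Gamma(P)$ and edges in $\Lambda$. The class of $A$ lies in $G$ by Lemma 3.3(a). So it suffices to prove that the classes are open in $\Gamma(P)$.

Let $Z\in\Gamma(P)$. By Lemma 2.1(a), the matrices $a\otimes a$, where $a$ is a noncritical zero of the form of $\nabla P(Z)$, span the tangent space $\nabla P(Z)^\perp$. Choose a basis $a_i\otimes a_i$, $1\le i<N$, among them. The implicit function theorem gives smooth maps $a_i(\cdot)$ near $Z$ with $a_i(Z)=a_i$ and $\langle\nabla P(X),a_i(X)\otimes a_i(X)\rangle=0$. Set
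$$X_0:=Z,\qquad X_i:=X_{i-1}+t_i\,a_i(X_{i-1})\otimes a_i(X_{i-1}).$$
For small $t$ these points lie in $\Gamma(P)$, and $t\mapsto X_{N-1}$ has rank $N-1$ at $0$. Hence the class of $Z$ is a neighborhood of $Z$ in $\Gamma(P)$.

If $n=2$, then $P$ is affine or $P(X)=\alpha\det(X-B)+c$ with $\alpha\neq0$. In the second case $\nabla P(X)$ is indefinite exactly when $\det(X-B)<0$. Thus $\{P=0\}=\Gamma(P)$ is a plane or a one-sheeted hyperboloid. Being connected, it lies in $G$. Every $Y$ with $P(Y)\ne0$ and $\nabla P(Y)\ne0$ lies on a $\Lambda$-line which meets it. Lemma 3.3 gives $G=\mathbb S$.

(b) Exchanging $U_+$ and $U_-$ if necessary, we assume that $\Lambda_+(A)$ contains some $a\otimes a$. Let $W$ be a small ball around $A$ for the operator norm. For $Z\in\Sigma\cap W$, the cone $\Lambda_+(Z)$ contains $a\otimes a$. As $Z$ is not rigid, it contains no matrix $-b\otimes b$.

If $X,X+b\otimes b\in W$ and $\sigma(X)>\sigma(X+b\otimes b)$, the segment joining these points would contain some $Z\in\Sigma$ with $-b\otimes b\in\Lambda_+(Z)$. So this does not occur. Any $X\le Y$ in $W$ are joined within $W$ by increments of the form $b\otimes b$, whence $\sigma(X)\le\sigma(Y)$. The density assertion follows from Lemma 3.1(a).

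(c) Let $U:=U_+\cup U_-$. In this part, a *path* is a polygonal path with vertices in $U$ and edges in $\Lambda$. We give the edge from $X$ to $Y=X\pm a\otimes a$ the weight $\pm1$ if $\sigma(X)\ne\sigma(Y)$, and the weight $0$ otherwise. We claim that every closed path has total weight zero.

Consider first a parallelogram $X$, $X+H$, $X+K$, $X+H+K$, where we may assume $H,K\ge0$. The two paths from $X$ to $X+H+K$ have weights in $\{0,1,2\}$ of the same parity. If the weights differ, then up to symmetries $X+H\in U_-$ and the other three vertices are in $U_+$. Take $Z\in\Sigma$ between $X$ and $X+H$. Then $-H\in\Lambda_+(Z)$. Also $Z+K\in U_+$ by $\Lambda$-convexity, so $K\in\Lambda_+(Z)$. Thus $Z$ is rigid, which is excluded.

Now let a closed path start at $X$ and have edges $H_1,\dots,H_k$ and weight $w$. By Baire's theorem, after a small translation which does not change $w$, all the points $X+\sum r_iH_i$ with $r\in\mathbb Z^k$ lie in $U$. The weights induced on the edges of $\mathbb Z^k$ have sum zero around each unit square. So they are the increments of a function $\Phi$ on $\mathbb Z^k$ with $\Phi(0)=0$. By $\Lambda$-convexity, each coordinate line carries at most one edge of nonzero weight, whence $|\Phi|\le k$. Since $\Phi(l,\dots,l)=lw$ for all $l\in\mathbb N$, we get $w=0$.

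Any two points of $U$ are joined by a path: take any polygonal path with edges in $\Lambda$, translate it slightly so that its vertices lie in $U$, and connect the ends inside small boxes. Hence the weights are the increments of a locally constant function $\iota:U\to\mathbb Z$, and $\sigma=\pm(-1)^\iota$.

For $X,Y\in U$, the spectral theorem writes $Y-X$ as a sum of at most $n$ elements of $\Lambda$, which are positive semidefinite if $X\le Y$. After a small translation of the corresponding path, we see that $|\iota(Y)-\iota(X)|\le n$ and that $\iota$ is nondecreasing. Its values are consecutive integers, so we may assume that they are $0,\dots,p$ with $1\le p\le n$. If $U_+$ and $U_-$ are connected, then $p=1$.

For $1\le j\le p$ let $D_j:=\operatorname{cl}\{\iota\ge j\}$. This is a nonempty proper closed subset of $\mathbb S$. By the density of $U$, it is stable under addition of positive semidefinite matrices, and $D_{j+1}-a\otimes a\subset D_j$. Hence the functions
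$$e_j(X):=\max\{t:\ X-tI\in D_j\}$$
are elliptic and satisfy the stated inequalities. For $X\in U$ we have $e_j(X)>0$ if $j\le\iota(X)$, and $e_j(X)<0$ otherwise. This gives the formula for $\sigma$ on $U$. It also holds on $\Sigma$, since the continuous function $e_1\cdots e_p$ takes both signs near each point of $\Sigma$. $\square$

The sets $D_j$ are Dirichlet sets in the sense of Harvey and Lawson [10]. For $\sigma=\operatorname{sign}\det$, the construction gives $p=n$, the $e_j$ are the eigenvalues, and the inequalities express their interlacing.

**Example 3.1** The two behaviors can coexist. Let $n=3$, and let $e$ be an elliptic function not exceeding the smallest eigenvalue. Let $E$ be the union of $\{e>0\}$ and the set of matrices with two negative eigenvalues and determinant greater than $1$. On a $\Lambda$-line, $\{\det>0\}$ is an interval on which the signature is constant. So the line meets at most one of the two pieces of $E$, and it does so along a half-line or the whole line. By Proposition 2.1, $E$ defines a splitting. Its interface contains both $\{e=0\}$ and $\Gamma(\det-1)$.

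## 4 Characterizations of weakly closed solution sets

Let $\Omega$ be a nonempty bounded open subset of $\mathbb R^n$. We consider the equations
$$(\mathcal E_1)\quad F(Du)=0\ \text{ a.e.},\quad u\in W^{1,\infty}(\Omega,\mathbb R^m),$$
$$(\mathcal E_2)\quad F(D^2u)=0\ \text{ a.e.},\quad u\in W^{2,\infty}(\Omega,\mathbb R).$$
An equation or inequality is *weakly closed* if its solution set is sequentially weak* closed. We call $F:V\to\mathbb R$ *crossing* if it is continuous, has a zero, and takes both signs near each of its zeros.

Some assumption of this kind is needed to express that one is dealing with a single equation. Without it, any system, for instance that of Cauchy and Riemann, could be written as one equation by summing squares.

We use two classical facts ([2], [8], [19]). First, if $u_k\to u$ weak* in $W^{1,\infty}$, every minor of $Du_k$ converges weak* in $L^\infty$ to the same minor of $Du$. Applied to $\nabla u_k$, this also covers Hessians.

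The second fact is the construction of laminates. Let $B-A=a\otimes b$ and $Z:=A+\theta(B-A)$ with $0<\theta<1$. Take a periodic Lipschitz function $h$ with $h'\in\{-\theta,1-\theta\}$ a.e. The functions
$$u_k(x):=Zx+k^{-1}h(k\,b\cdot x)\,a \tag{7}$$
satisfy $Du_k\in\{A,B\}$ a.e. and converge weak* to $x\mapsto Zx$. In $\mathbb S$, with $B-A=\pm a\otimes a$, one uses instead $\frac12Zx\cdot x\pm k^{-2}h(k\,a\cdot x)$, where $h\in W^{2,\infty}(\mathbb R)$ is periodic and $h''\in\{-\theta,1-\theta\}$ a.e.

**Proposition 4.1** *If $F$ is crossing and the corresponding equation $(\mathcal E_1)$ or $(\mathcal E_2)$ is weakly closed, then $(\{F>0\},\{F<0\})$ is a splitting of $V$.*

**Proof.** Laminates show that $\{F=0\}$ is $\Lambda$-convex. Suppose that $B-A\in\Lambda$, $F(A)>0$, $F(B)>0$ and $F(Z)\le0$ for some $Z\in\,]A,B[$. After a small translation of the segment we may assume $F(Z)<0$. Then the segment contains zeros of $F$ on both sides of $Z$, a contradiction. So $\{F>0\}$ is $\Lambda$-convex, and likewise $\{F<0\}$. The other requirements hold because $F$ is crossing. $\square$

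**Theorem 4.1** *Let $F:\mathbb M\to\mathbb R$ be crossing. Then $(\mathcal E_1)$ is weakly closed if, and only if, $\operatorname{sign}F=\operatorname{sign}P$ for some affine combination of minors $P$.*

**Proof.** Necessity follows from Proposition 4.1 and Theorem 3.2. Sufficiency follows from the weak continuity of minors. $\square$

Lower order terms can be included if the two associated inequalities are considered.

**Proposition 4.2** *Let $F:\Omega\times\mathbb R^m\times\mathbb M\to\mathbb R$ be continuous, each $F(x,v,\cdot)$ being crossing. The following assertions are equivalent.*

(a) *The inequalities $F(x,u,Du)\ge0$ and $F(x,u,Du)\le0$ are weakly closed on every open ball contained in $\Omega$.*

(b) *$\operatorname{sign}F(x,v,\cdot)=\operatorname{sign}P_{x,v}$, where $P_{x,v}$ is a null Lagrangian depending continuously on $(x,v)$.*

**Proof.** (b)$\Rightarrow$(a) Weak* convergence in $W^{1,\infty}$ implies locally uniform convergence. So $P_{x,u_k}(Du_k)$ converges to $P_{x,u}(Du)$ in the sense of distributions, and this preserves the inequalities.

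(a)$\Rightarrow$(b) Fix $(x_0,v_0)$. Suppose that $F(x_0,v_0,\cdot)$ is positive at $A$ and $B$, where $B-A\in\Lambda$, and negative at a point $Z\in\,]A,B[$. Add $v_0-Zx_0$ to the functions (7). On a small ball around $x_0$ and for large $k$ they satisfy the first inequality, while their limit does not. This situation is therefore excluded, and so is the one with opposite signs. As in Proposition 4.1, $F(x_0,v_0,\cdot)$ defines a splitting. Theorem 3.2 provides $P_{x_0,v_0}$, which we take of norm one in the finite dimensional space of null Lagrangians.

Let $Q$ be a cluster point of $P_{x,v}$ as $(x,v)\to(x_0,v_0)$. By the continuity of $F$, we have $Q\ge0$ on $\{P_{x_0,v_0}>0\}$ and $Q\le0$ on $\{P_{x_0,v_0}<0\}$. Having norm one, $Q$ is then nonconstant. So it has no local extremum, and both inequalities are strict. By Lemma 3.4, $Q$ is a positive multiple of $P_{x_0,v_0}$, hence equal to it. $\square$

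The next result identifies the continuous null Lagrangians of the calculus of variations in $L^\infty$, understood as the integrands which are semicontinuous from both sides.

**Proposition 4.3** *Let $f:\mathbb M\to\mathbb R$ be continuous and nonconstant. The functionals $\operatorname{ess\,sup}_\Omega f(Du)$ and $\operatorname{ess\,sup}_\Omega(-f)(Du)$ are both sequentially weak\* lower semicontinuous on $W^{1,\infty}(\Omega,\mathbb R^m)$ if, and only if, $f=g\circ P$ with $g$ nondecreasing and $P$ a null Lagrangian.*

**Proof.** If both functionals are lower semicontinuous, (7) shows that $f(Z)$ lies between $f(A)$ and $f(B)$. So $f$ is $\Lambda$-quasiaffine and Theorem 3.3 applies. Conversely, if $f=g\circ P$, each nontrivial constraint $f(Du)\le t$ or $f(Du)\ge t$ has the form $P(Du)\le c$ or $P(Du)\ge c$. Such a constraint is weakly closed. $\square$

We conclude with second order equations. A *Monge–Ampère equation* is an equation $P(D^2u)=0$, where $P$ is a nonconstant affine combination of minors.

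**Theorem 4.2** *Let $F:\mathbb S\to\mathbb R$ be crossing.*

(a) *Suppose that $(\mathcal E_2)$ is weakly closed. Then each point of a dense open subset of $\{F=0\}$ has a neighborhood in $\mathbb S$ on which one of the following holds:*

- (i) *$\operatorname{sign}F=\operatorname{sign}P$, where $P$ is an affine combination of minors with indefinite gradient;*
- (ii) *$\operatorname{sign}F$ or $-\operatorname{sign}F$ is nondecreasing, that is, the equation is degenerate elliptic.*

*If* (i) *holds near no zero of $F$, then $\{F=0\}$ is the union of the zero sets of at most $n$ elliptic functions.*

(b) *Let $n=2$, and suppose that $\{F>0\}$ and $\{F<0\}$ are connected. Then $(\mathcal E_2)$ is weakly closed if, and only if, either $\operatorname{sign}F=\operatorname{sign}P$ on $\mathbb S$ for an affine combination of minors $P$, or $\operatorname{sign}F=\pm\operatorname{sign}e$ on $\mathbb S$ for an elliptic function $e$.*

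**Proof.** Assertion (a) and the necessity in (b) follow from Proposition 4.1, Theorem 3.4 and Remark 2.1.

For the sufficiency in (b), Monge–Ampère equations are weakly closed by the weak continuity of minors. If $e$ is elliptic, a function in $W^{2,\infty}$ satisfies $e(D^2u)=0$ a.e. if, and only if, it is a viscosity solution. Moreover, viscosity solutions are stable under locally uniform convergence (for both facts see [7], [10]). Hence $e(D^2u)=0$ is weakly closed. $\square$

We do not claim that the conditions in (a) are sufficient for weak closedness.
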